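\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dx}{\,\mathrm{d}}
\newcommand{\I}{\mathfrak{I}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{A Schwarz--Pick Criterion for Uniqueness\\ in Polychromatic Ptychography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In polychromatic ptychography the detector adds up the diffraction patterns of several wavelengths, and one image per wavelength is computed from the sum. We ask how the probe may depend on the wavelength if the sum is to determine all of these images.

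For round Gaussian beams we give the complete answer, in every dimension and for any finite number of wavelengths. All square integrable objects are determined, up to one phase each, if and only if the beam parameter is a non-expanding function of the wavelength in the hyperbolic metric. A real Gaussian window shared by all wavelengths lies exactly on the threshold. It gives uniqueness, and an arbitrarily small common quadratic phase destroys it. We then consider the blind problem and show that, for compactly supported objects, the data also determine the number of wavelengths, their values and the beam parameters, with no condition on the latter.
\end{abstract}

\section{Introduction}

A ptychographic experiment moves a specimen through a localized beam, the probe, and records a far-field intensity at each position. If the source emits spectral lines $\lambda_1<\dots<\lambda_L$, each line has its own probe $w_\ell$ and meets its own object $f_\ell\in L^2(\R^d)$. The detector does not distinguish the lines and returns
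\begin{equation}\label{eq:model}
\I(x,\xi)=\sum_{\ell=1}^L\frac1{\lambda_\ell^d}\Big|\int_{\R^d}f_\ell(y)\,w_\ell(y-x)\,\e^{-2\pi\im\,\xi\cdot y/\lambda_\ell}\dx y\Big|^2,\qquad x,\xi\in\R^d.
\end{equation}
For $d=2$ this is the model of Filbir and Melnyk \cite{FM}. We normalize $\|w_\ell\|_2=1$ and include the spectral weights in the objects. The measurements are called \emph{injective} if $\I$ determines every $f_\ell$ up to a constant factor of modulus one.

Reconstruction from such incoherent sums goes back to \cite{TM,BCR}. Filbir and Melnyk studied the convergence of gradient methods for a discretization of \eqref{eq:model}, with known and with unknown probes. In their experiments three different objects are recovered although all three wavelengths use the same real Gaussian window. Only the dilations $\xi/\lambda_\ell$ distinguish the summands there. This raises the question whether the dilations suffice, and what changes when the window varies with the wavelength.

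For $L=1$ injectivity with a Gaussian window is classical, see \cite{GKR}, and uniqueness for the discrete blind problem is treated in \cite{FC}. For several wavelengths, the discussions of uniqueness that we know count equations and unknowns \cite{Zhang,MFM}. The closest theorems come from quantum mechanics, where Planck's constant plays the role of $\lambda$. The Wigner function of a pure state does not belong to a pure state for another value of this constant \cite{dG}. Unless it is Gaussian, it does not belong to a mixed state either \cite{DP}. These results compare two values of the constant and rely on positivity. The difference of two sums \eqref{eq:model} involves $L$ values and terms of both signs, and each term is smoothed by its own probe.

We consider the round Gaussian beams
\begin{equation}\label{eq:round}
w_\ell(y)=\mathrm{const}\cdot\exp\big(-\pi\tau_\ell|y|^2/\lambda_\ell\big),\qquad \re\tau_\ell>0,
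\end{equation}
where the complex number $\tau_\ell$ encodes the width and the wavefront curvature. Our main result, Theorem \ref{thm:main}, states that the measurements are injective if and only if
\begin{equation}\label{eq:SP}
\left|\frac{\tau_m-\tau_\ell}{\tau_m+\overline{\tau_\ell}}\right|\le\frac{\lambda_m-\lambda_\ell}{\lambda_m+\lambda_\ell}\qquad\text{for all }\ell<m.
\end{equation}
This is the Schwarz--Pick inequality for the map $\lambda_\ell\mapsto\tau_\ell$ in the right half-plane. It involves only pairs of lines and limits neither their number nor their spacing. The window of \cite{FM} corresponds to equality for every pair, and most of our work goes into the cases of equality. For astigmatic Gaussian beams we find the corresponding threshold and decide all cases which do not lie on it. Theorem \ref{thm:blind} treats unknown wavelengths and unknown round beams.

Section \ref{sec:pre} continues the measurements to complex arguments and proves a maximum principle for them. Section \ref{sec:pp} uses it to separate the wavelengths and then treats the non-blind and the blind problem. Section \ref{sec:ex} gives examples, among them a failure of uniqueness for infinitely many lines.

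\section{Preliminaries}\label{sec:pre}

The letters $C$ and $c$ denote positive constants which may change from line to line. Points of $\C^{2d}$ are written as $Z=X+\im Y$, and $Y=(Y_1,Y_2)$ with $Y_1,Y_2\in\R^d$.

\subsection{Gaussian probes and lifted measurements}

A general Gaussian probe of wavelength $\lambda$ is a unit vector $w(y)=\mathrm{const}\cdot\exp(-\pi\,y\cdot Ty/\lambda)$, where $T=a+\im b$ with real symmetric matrices $a>0$ and $b$. It is round if $T=\tau I$. Define a symmetric matrix $G$ by
\[
Y\cdot GY=Y_1\cdot aY_1+(Y_2-bY_1)\cdot a^{-1}(Y_2-bY_1).
\]
For $\eta=(\omega,s)\in\R^{2d}$ one finds $\eta\cdot G^{-1}\eta=s\cdot as+(\omega+bs)\cdot a^{-1}(\omega+bs)$. We set
\[
P(Y)=\frac{2\pi}\lambda\,Y\cdot GY,\qquad Q(\eta)=\frac{\pi\lambda}2\,\eta\cdot G^{-1}\eta,\qquad J=\Omega G,\qquad \Omega=\begin{bmatrix}0&I\\-I&0\end{bmatrix}.
\]
For $p=(x,\xi)$ let $\varphi_p(y)=\overline{w(y-x)}\,\e^{2\pi\im\,\xi\cdot y/\lambda}$. With a self-adjoint operator $K$ of finite rank and kernel $K(u,v)$ we associate
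\begin{gather*}
\kappa(p,q)=\langle K\varphi_q,\varphi_p\rangle,\qquad H(p)=\lambda^{-d}\kappa(p,p),\\
A(\omega,s)=\int K(y-\lambda s/2,\,y+\lambda s/2)\,\e^{-2\pi\im\,y\cdot\omega}\dx y.
\end{gather*}
The ambiguity function $A$ is bounded and continuous, and it determines $K$. For $K(u,v)=f(u)\overline{f(v)}$, the function $H$ is a summand of \eqref{eq:model}. The following formulas are standard, but we need their dependence on $\lambda$ and $T$.

\begin{lemma}\label{lem:formulas}
The function $H$ extends to an entire function on $\C^{2d}$, and
\begin{align}
H(Z)&=\int A(\eta)\,\e^{-Q(\eta)}\,\e^{2\pi\im\,Z\cdot\eta}\dx\eta,\label{eq:fourier}\\
|H(X+\im Y)|&=\lambda^{-d}\,\e^{P(Y)}\,|\kappa(X+JY,\,X-JY)|.\label{eq:modulus}
\end{align}
In particular, $|H(Z)|\le C\e^{P(Y)}$, and $H=0$ only if $K=0$.
\end{lemma}

\begin{proof}
Put $W(t,s)=w(t-\lambda s/2)\overline{w(t+\lambda s/2)}$. The substitution $u,v=y\mp\lambda s/2$ gives
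\[
H(x,\xi)=\iint K(y-\lambda s/2,y+\lambda s/2)\,W(y-x,s)\,\e^{2\pi\im\,\xi\cdot s}\dx y\dx s.
\]
Now \eqref{eq:fourier} follows from the Gaussian integral
\begin{equation}\label{eq:gauss}
\int W(t,s)\,\e^{2\pi\im\,t\cdot\omega}\dx t=\e^{-Q(\omega,s)}.
\end{equation}
Next, let $z(p)=Tp_1-\im p_2$. Expanding the exponent of $\varphi_p$ shows that for $f\in L^2$
\begin{equation}\label{eq:bargmann}
\langle f,\varphi_p\rangle=\e^{-\pi\,p_1\cdot Tp_1/\lambda}F(z(p))
\end{equation}
with an entire function $F$. Hence there is an entire function $B$ such that
\begin{align*}
|\kappa(p,q)|&=\e^{-\pi(p_1\cdot ap_1+q_1\cdot aq_1)/\lambda}\,|B(z(p),\overline{z(q)})|,\\
H(Z)&=\lambda^{-d}\,\e^{-2\pi Z_1\cdot aZ_1/\lambda}\,B(TZ_1-\im Z_2,\ \overline TZ_1+\im Z_2).
\end{align*}
One checks that $z(JY)=\im z(Y)$, so the arguments of $B$ agree for $p,q=X\pm JY$. Comparing the prefactors and using $Y_1\cdot aY_1+(JY)_1\cdot a(JY)_1=Y\cdot GY$ gives \eqref{eq:modulus}.
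\end{proof}

We also use three facts from symplectic analysis, see \cite[Chapter 4]{Fol}.
\begin{itemize}
\item[(a)] The map $T\mapsto G$ is a bijection onto the positive definite symplectic matrices. By \eqref{eq:gauss}, the ambiguity function of the object $\overline w$ is $\e^{-Q}$.
\item[(b)] If $M$ is symplectic, then $A\circ M$ is the ambiguity function of an operator which is unitarily equivalent to $K$.
\item[(c)] One symplectic change of variables brings two positive definite symplectic matrices to the forms $I$ and $\operatorname{diag}(r_1,\dots,r_d,r_1^{-1},\dots,r_d^{-1})$, with all $r_k\ge1$.
\end{itemize}
From now on a subscript $\ell$ refers to the wavelength $\lambda_\ell$, its probe and an operator $K_\ell$ as above. Let $r_{\ell m}=\min_kr_k$ for the pair $G_\ell,G_m$. The pair $G_\ell^{-1},G_m^{-1}$ gives the same numbers $r_k$. For round beams all $r_k$ coincide, and the trace of $G_\ell^{-1}G_m$ yields
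\begin{equation}\label{eq:r}
r_{\ell m}+\frac1{r_{\ell m}}=2+\frac{|\tau_m-\tau_\ell|^2}{\re\tau_\ell\,\re\tau_m},\qquad\text{that is,}\qquad \frac{r_{\ell m}-1}{r_{\ell m}+1}=\left|\frac{\tau_m-\tau_\ell}{\tau_m+\overline{\tau_\ell}}\right|.
\end{equation}
Thus \eqref{eq:SP} is the round case of the condition
\begin{equation}\label{eq:cond}
r_{\ell m}\le\lambda_m/\lambda_\ell\qquad\text{for all }\ell<m.
\end{equation}

\subsection{A maximum principle for vanishing sums}

Suppose that two tuples of objects give the same data and differ by more than phases. After subtracting the data and omitting vanishing terms, we have a relation
\begin{equation}\label{eq:rel}
H_1+\dots+H_L=0,\qquad K_\ell\ne0\text{ for all }\ell.
\end{equation}
We study it on large scales, following the potential theoretic approach to value distribution in \cite{ES}. For a sequence $R_n\to\infty$ consider the subharmonic functions
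\[
u_{\ell,n}(Z)=R_n^{-2}\log|H_\ell(R_nZ)|\le P_\ell(Y)+o(1).
\]
If $H_\ell(Z')\neq0$, then $u_{\ell,n}(Z'/R_n)\to0$. By \cite[Theorem 4.1.9]{Hor}, a subsequence therefore converges in $L^1_{\rm loc}$ and almost everywhere to a subharmonic function $u_\ell$, for every $\ell$, and
\begin{equation}\label{eq:hartogs}
\limsup_{n\to\infty}u_{\ell,n}(Z_n)\le u_\ell(Z)\qquad\text{whenever }Z_n\to Z.
\end{equation}
We call $U=\max_\ell u_\ell$ a \emph{limit function} of \eqref{eq:rel}. It satisfies $U(0)\ge0$ by \eqref{eq:hartogs}. Continuous upper bounds pass to the limit at every point by the sub-mean value property, so $u_\ell\le P_\ell(Y)$. Since the $H_\ell$ sum to zero, the maximum defining $U$ is attained by at least two indices at almost every point.

The first lemma is a variant of the Alexandrov--Jensen argument \cite[Appendix]{CIL}.

\begin{lemma}\label{lem:contact}
Let $U$ be subharmonic on $\R^N$, let $\Psi$ be a real polynomial of degree at most two, and let $\B$ be a compact convex body. If $v=U-\Psi$ satisfies $\max_\B v>\max_{\partial\B}v$, then $v$ agrees with a finite concave function $\Gamma$ on a set of positive measure.
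\end{lemma}

\begin{proof}
Choose smooth subharmonic functions $U_k$ decreasing to $U$ and put $v_k=U_k-\Psi$. Then $\max_{\partial\B}v_k$ decreases to $\max_{\partial\B}v$. Hence there is $\delta>0$ such that, for large $k$ and all $|\zeta|\le\delta$, the function $v_k(Z)-\zeta\cdot Z$ attains its maximum over $\B$ only in the interior. Let $E_k$ be the compact set of all these maximizers.

On $E_k$ we have $\nabla^2v_k\le0$ and $\Delta v_k\ge-\Delta\Psi$, so $|\det\nabla^2v_k|\le C$ uniformly in $k$. Since $\nabla v_k(E_k)$ contains a ball of radius $\delta$, the area formula gives $|E_k|\ge c$. Thus $E=\limsup_k E_k$ has positive measure. Passing to the limit, we see that at each point of $E$ the function $v|_\B$ is touched from above by an affine function of slope at most $\delta$. Let $\Gamma$ be the infimum of all affine majorants of $v|_\B$ of slope at most $\delta$.
\end{proof}

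The finite rank of $K_\ell$ enters the next proof through an idea from tropical linear algebra \cite{DSS}: no single term can dominate the expansion of a vanishing determinant.

\begin{proposition}\label{prop:max}
Assume \eqref{eq:cond} and let $U$ be a limit function of \eqref{eq:rel}. Let $\B\subset\C^{2d}$ be a compact convex body and $\Psi(Z)=\varepsilon|X|^2+\psi(Y)$, where $\psi$ is a real polynomial of degree at most two. If $\varepsilon<0$, then
\[
\max_\B\,(U-\Psi)=\max_{\partial\B}\,(U-\Psi).
\]
If all inequalities in \eqref{eq:cond} are strict, the same holds for $\varepsilon\le\varepsilon_0$, where $\varepsilon_0>0$ depends only on the wavelengths and the probes.
\end{proposition}

\begin{proof}
Suppose not, and take $\Gamma$ from Lemma \ref{lem:contact}. There are indices $\ell<m$ and a set $E$ of positive measure on which both $u_{\ell,n}$ and $u_{m,n}$ converge pointwise to $\Gamma+\Psi$. By Alexandrov's theorem, $E$ has a density point $Z_0$ at which $\Gamma+\Psi$ has a second-order Taylor expansion. Let $h$ be its quadratic term, a real quadratic form on $\C^{2d}$. Since $\Gamma$ is concave, $h(X)\le\varepsilon|X|^2$ for real $X$.

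In the real coordinates $p=X+J_\ell Y$, $q=X-J_\ell Y$ write $Z_0=(p^0,q^0)$ and
\[
h(X+\im Y)-P_\ell(Y)=h_1(p)+h_2(q)+h_{12}(p,q),
\]
with $h_1,h_2$ quadratic and $h_{12}$ bilinear. We claim that $h_{12}=0$. Otherwise choose $p^*,q^*$ with $h_{12}(p^*,q^*)=1$, and let $N=\operatorname{rank}K_\ell+1$. For fixed $\theta\in(0,1)$ and all small $t>0$ there are points with
\[
|p^j-p^0-tjp^*|\le\theta t,\qquad|q^k-q^0-tkq^*|\le\theta t,\qquad (p^j,q^k)\in E\qquad(1\le j,k\le N).
\]
Indeed, as $Z_0$ is a density point, independent uniform choices in these balls succeed with probability tending to one. By \eqref{eq:modulus} and the Taylor expansion, every permutation $\sigma$ satisfies
\[
\lim_{n\to\infty}R_n^{-2}\log\prod_{j=1}^N|\kappa_\ell(R_np^j,R_nq^{\sigma(j)})|=b_t+t^2\Big(\sum_{j=1}^Nj\sigma(j)+O(\theta)+o(1)\Big)
\]
as $t\to0$, where $b_t$ does not depend on $\sigma$. Fix first $\theta$ and then $t$ sufficiently small. Then the identity is the only permutation which maximizes the right-hand side. Hence $\det[\kappa_\ell(R_np^j,R_nq^k)]_{j,k}\ne0$ for large $n$. This contradicts $N>\operatorname{rank}K_\ell$ and proves the claim.

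It follows that $h(\im Y)-P_\ell(Y)=h_1(J_\ell Y)+h_2(J_\ell Y)=h(J_\ell Y)$. The same argument applies to $m$, with the same form $h$. Therefore
\[
h(J_\ell Y)+P_\ell(Y)=h(J_mY)+P_m(Y)\qquad\text{for all }Y\in\R^{2d}.
\]
Take $Y\ne0$ with $G_mY=rG_\ell Y$, where $r=r_{\ell m}$. Then $J_mY=rJ_\ell Y$ and $P_m(Y)=r\lambda_\ell\lambda_m^{-1}P_\ell(Y)$, so that
\[
0\le\Big(1-r\frac{\lambda_\ell}{\lambda_m}\Big)P_\ell(Y)=(r^2-1)\,h(J_\ell Y)\le\varepsilon\,(r^2-1)\,|J_\ell Y|^2.
\]
For $\varepsilon<0$ this forces both $r=1$ and $r=\lambda_m/\lambda_\ell$, which is impossible. If $r<\lambda_m/\lambda_\ell$, it also fails for all $\varepsilon$ below a positive bound, and there are only finitely many pairs.
\end{proof}

\section{Polychromatic Ptychography}\label{sec:pp}

\subsection{Separation of the wavelengths}

Away from the threshold, the maximum principle is all that is needed.

\begin{proposition}\label{prop:strict}
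If all inequalities in \eqref{eq:cond} are strict, there is no relation \eqref{eq:rel}.
\end{proposition}

\begin{proof}
Let $U$ be a limit function and $\Psi=\varepsilon_0|X|^2+|Y|^2+\sum_\ell P_\ell(Y)$. Then $U-\Psi$ is negative on the unit sphere and non-negative at the origin, contrary to Proposition \ref{prop:max}.
\end{proof}

On the threshold a finer argument is required. For instance, with a common window, a point mass at the origin produces the same pattern at every wavelength, up to a constant factor. So we have to use a property of $L^2$ which fails for measures. It is the fact that
\[
\phi_\ell(p)=\|K_\ell\varphi_{\ell,p}\|_2
\]
tends to zero as $|p|\to\infty$, which holds because $\varphi_{\ell,p}\to0$ weakly.

In the next three lemmas we assume $d=1$, condition \eqref{eq:cond} and relation \eqref{eq:rel}. For $d=1$, condition \eqref{eq:cond} is equivalent to each of the chains
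\begin{equation}\label{eq:chain}
P_1\ge P_2\ge\dots\ge P_L,\qquad\qquad Q_1\le Q_2\le\dots\le Q_L.
\end{equation}
Since $K_\ell$ is self-adjoint and invertible on its range, we have
\begin{equation}\label{eq:product}
|\kappa_\ell(p,q)|\le C\phi_\ell(p)\phi_\ell(q).
\end{equation}
Call an index $k$ \emph{localized} if $\phi_k(p)\le C\e^{-c|p|^2}$. By \eqref{eq:modulus} and \eqref{eq:product}, such an index satisfies
\begin{equation}\label{eq:loc}
|H_k(Z)|\le C\e^{P_k(Y)-c|Z|^2}.
\end{equation}
We show by induction that all indices are localized. The difficulty is that the bounds $\e^{P_k}$ for the earlier terms are larger than the bound for the term under consideration. The first two lemmas remove it.

\begin{lemma}\label{lem:amb}
Let $j\le L$ and suppose that $1,\dots,j-1$ are localized. Then for all $k<j$ and $\varepsilon>0$,
\[
|A_k(\eta)|\le C\e^{-c|\eta|^2}\qquad\text{and}\qquad|A_k(\eta)|\le C_\varepsilon\,\e^{Q_k(\eta)-Q_j(\eta)+\varepsilon|\eta|^2}.
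\]
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:improved}
|H_k(Z)|\le C_\varepsilon\,\e^{P_j(Y)+\varepsilon|Z|^2}.
\end{equation}
If this fails, there are points $Z_n$ with $R_n=|Z_n|\to\infty$ at which the reverse inequality holds with constant one. By \eqref{eq:hartogs} we obtain a limit function with $U(Z')\ge P_j(Y')+\varepsilon$ at some point $Z'=X'+\im Y'$. Let
\[
\B=\{|X|\le\rho,\ |Y-Y'|\le1\},\qquad C'=\max_{|Y-Y'|\le1}P_1(Y).
\]
By \eqref{eq:loc} we can choose $\rho>|X'|$ so large that $u_m\le0$ on $\B\cap\{|X|=\rho\}$ for all $m<j$. For $m\ge j$ we have $u_m\le P_j(Y)$ everywhere. Moreover, $U\le C'$ on $\B$. Thus $U\le\psi(Y):=P_j(Y)+C'|Y-Y'|^2$ on $\partial\B$. This contradicts Proposition \ref{prop:max} for $\Psi=-\delta|X|^2+\psi(Y)$ with $0<\delta<\varepsilon/\rho^2$, and \eqref{eq:improved} follows.

Use \eqref{eq:improved} for $|X|\le C|Y|$ and \eqref{eq:loc} for $|X|>C|Y|$, with $C$ large and independent of $\varepsilon$. This gives $\|H_k(\cdot+\im Y)\|_1\le C_\varepsilon\e^{P_j(Y)+\varepsilon|Y|^2}$ for every $\varepsilon>0$. Fourier inversion in \eqref{eq:fourier} yields
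\[
|A_k(\eta)|\le\e^{Q_k(\eta)+2\pi Y\cdot\eta}\,\|H_k(\cdot+\im Y)\|_1.
\]
For $Y=-\lambda_jG_j^{-1}\eta/2$ we have $P_j(Y)+2\pi Y\cdot\eta=-Q_j(\eta)$, which proves the second bound. The first follows in the same way from \eqref{eq:loc}, with $Y=-\lambda_kG_k^{-1}\eta/2$.
\end{proof}

\begin{lemma}\label{lem:small}
In the situation of Lemma \ref{lem:amb}, let $k<j$ and $\lambda'>\lambda_k$. Fix $Y_0\in\R^2\setminus\{0\}$ and put $X_0=J_jY_0/\lambda_j$. Then, for all real $\alpha,\beta$ with $|\alpha|\ge\lambda'|\beta|$,
\[
\e^{-P_j(\beta Y_0)}\,|H_k(\alpha X_0+\im\beta Y_0)|\le C\e^{-c\alpha^2}.
\]
\end{lemma}

\begin{proof}
Let $\zeta=-2G_jY_0/\lambda_j$. Since $Q_j-Q_k\ge0$, there is a matrix $M$ with determinant one and second column $\zeta$ such that
\[
(Q_j-Q_k)(M(\omega,s))=\mu'\omega^2+\mu s^2,\qquad\mu,\mu'\ge0.
\]
By fact (b), $A_k\circ M$ is the ambiguity function of an operator $\widetilde K$ of finite rank. Its kernel has the continuous representative
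\[
g(y,s):=\widetilde K(y-\lambda_ks/2,\,y+\lambda_ks/2)=\int A_k(M(\omega,s))\,\e^{2\pi\im y\omega}\dx\omega.
\]
By Lemma \ref{lem:amb}, the integrand is bounded both by $C\e^{-c_0(\omega^2+s^2)}$, for some $c_0>0$, and by $C_\varepsilon\e^{-\mu s^2+\varepsilon(\omega^2+s^2)}$. Put $\nu=\max\{\mu,c_0\}$. Integrating a weighted geometric mean of the two bounds gives
\begin{equation}\label{eq:lag}
|g(y,s)|\le C_{\nu'}\e^{-\nu's^2}\qquad\text{for all }0<\nu'<\nu.
\end{equation}
In other words, $|\widetilde K(u,v)|\le C_{\nu'}\e^{-\nu'(u-v)^2/\lambda_k^2}$. A non-vanishing minor of maximal size provides finitely many points $u_m,v_n$ and constants $c_{mn}$ with $\widetilde K(u,v)=\sum_{m,n}c_{mn}\widetilde K(u,v_n)\widetilde K(u_m,v)$. Hence $|\widetilde K(u,v)|\le C_{\nu'}\e^{-\nu'(u^2+v^2)/\lambda_k^2}$ for all $0<\nu'<\nu$, that is,
\[
|g(y,s)|\le C_{\nu'}\exp\big(-\nu'(2y^2/\lambda_k^2+s^2/2)\big).
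\]
Fix $\lambda''\in(\lambda_k,\lambda')$. On the cone $2|y|\ge\lambda''|s|$ we have
\[
\mu s^2-\nu'\Big(\frac{2y^2}{\lambda_k^2}+\frac{s^2}2\Big)\le2y^2\Big(\frac{2\nu-\nu'}{(\lambda'')^2}-\frac{\nu'}{\lambda_k^2}\Big),
\]
and the last bracket is negative for $\nu'$ close to $\nu$. So $\e^{\mu s^2}|g(y,s)|$ is at most $C\e^{-cy^2}$ on this cone. By \eqref{eq:lag}, it is at most $C_\varepsilon\e^{\varepsilon s^2}$ everywhere.

It remains to express $H_k$ through $g$. We have $P_j(\beta Y_0)+2\pi\beta Y_0\cdot\eta=Q_j(\eta-\beta\zeta)-Q_j(\eta)$. Furthermore, $X_0=-\Omega\zeta/2$ and $M^\top\Omega M=\Omega$ imply $X_0\cdot M(\omega,s)=-\omega/2$. The substitution $\eta=M(\omega,s)$ in \eqref{eq:fourier} therefore gives
\begin{align*}
\e^{-P_j(\beta Y_0)}H_k(\alpha X_0+\im\beta Y_0)&=\iint A_k(M(\omega,s))\,\e^{\mu s^2}\,\gamma(\omega,s-\beta)\,\e^{-\pi\im\alpha\omega}\dx\omega\dx s\\
&=\iint\e^{\mu s^2}g(y,s)\,\widehat\gamma(y+\alpha/2,\,s-\beta)\dx y\dx s.
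\end{align*}
Here $\gamma(\omega,s)=\e^{\mu'\omega^2-Q_j(M(\omega,s))}=\e^{-Q_k(M(\omega,s))-\mu s^2}$, and $\widehat\gamma$ is its Fourier transform in the first variable. As $Q_k$ is positive definite, $|\widehat\gamma(y,s)|\le C\e^{-c(y^2+s^2)}$.

For a small fixed $\theta>0$, the disc of radius $\theta|\alpha|$ about $(-\alpha/2,\beta)$ lies in the cone, and $|y|\ge|\alpha|/4$ on it. This disc contributes at most $C\e^{-c\alpha^2}$ to the last integral. Its complement contributes at most $C_\varepsilon\e^{2\varepsilon\beta^2-c\theta^2\alpha^2}$, with $c$ independent of small $\varepsilon$. Since $|\beta|\le|\alpha|/\lambda'$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:step}
Let $j\le L$. If $1,\dots,j-1$ are localized, then so is $j$.
\end{lemma}

\begin{proof}
Fix $X_0\ne0$, define $Y_0$ by $J_jY_0=\lambda_jX_0$, and let
\[
S=\{m\ge j:\ P_m(Y_0)=P_j(Y_0)\}.
\]
For $m\in S$ the vector $Y_0$ lies in the kernel of the semidefinite form $P_j-P_m$, so $J_mY_0=\lambda_mX_0$. We abbreviate $\phi_m(uX_0)$ and $\kappa_m(uX_0,vX_0)$ by $\phi_m(u)$ and $\kappa_m(u,v)$. Then \eqref{eq:modulus} reads
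\begin{equation}\label{eq:plane}
\e^{-P_j(\beta Y_0)}\,|H_m(\alpha X_0+\im\beta Y_0)|=\lambda_m^{-1}\,|\kappa_m(\alpha+\lambda_m\beta,\,\alpha-\lambda_m\beta)|,\qquad m\in S.
\end{equation}

Let $\ell\in S$. If $f$ is orthogonal to all $\varphi_{\ell,vX_0}$, $v\in\R$, then the entire function in \eqref{eq:bargmann} vanishes on a line, and so $f=0$. Finitely many of these vectors already separate the points of the range of $K_\ell$. Hence there is a finite set $V\subset\R$ with
\begin{equation}\label{eq:skeleton}
\phi_\ell(u)\le C\max_{v\in V}|\kappa_\ell(u,v)|\qquad\text{for all }u\in\R.
\end{equation}
For $v\in V$ and large $|u|$ we evaluate \eqref{eq:rel} at $\alpha X_0+\im\beta Y_0$, where $\alpha=(u+v)/2$ and $\beta=(u-v)/(2\lambda_\ell)$, and multiply by $\e^{-P_j(\beta Y_0)}$. The terms with $m>j$, $m\notin S$, are $O(\e^{-cu^2})$ because $P_m(Y_0)<P_j(Y_0)$. The terms with $m<j$ are $O(\e^{-cu^2})$ by Lemma \ref{lem:small}, because $|\alpha/\beta|\to\lambda_\ell>\lambda_m$. From \eqref{eq:skeleton}, \eqref{eq:plane} and \eqref{eq:product} we obtain
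\begin{equation}\label{eq:boot}
\phi_\ell(u)\le C\sum_{v\in V}\ \sum_{m\in S\setminus\{\ell\}}\phi_m\Big(\frac{\lambda_\ell+\lambda_m}{2\lambda_\ell}u+O(1)\Big)\,\phi_m\Big(\frac{\lambda_\ell-\lambda_m}{2\lambda_\ell}u+O(1)\Big)+C\e^{-cu^2}.
\end{equation}

Consider the finite quantity
\[
\Phi(R)=\max_{\ell\in S}\ \sup_{|u|\ge\sqrt{\lambda_\ell}R}\phi_\ell(u).
\]
Let $|u|\ge\sqrt{\lambda_\ell}R$ with $R$ large. Since $\lambda_\ell+\lambda_m>2\sqrt{\lambda_\ell\lambda_m}$, the argument of the first factor in \eqref{eq:boot} has modulus at least $\sqrt{\lambda_m}R$. This factor is thus at most $\Phi(R)$. The second factor tends to zero uniformly as $R\to\infty$, since $\lambda_\ell\ne\lambda_m$. Consequently,
\[
\Phi(R)\le\tfrac12\Phi(R)+C\e^{-cR^2}
\]
for large $R$, and $\phi_j$ has Gaussian decay on the line $\R X_0$.

Finally, the decay is uniform in the direction. For $f\neq0$ in the range of $K_j$, the function $F$ in \eqref{eq:bargmann} satisfies $|F(z)|\le C\e^{C|z|^2}$. Its indicator $h_F(\theta)=\limsup_{R\to\infty} R^{-2}\log|F(R\e^{\im\theta})|$ is therefore continuous, and $\log|F(R\e^{\im\theta})|\le(h_F(\theta)+o(1))R^2$ uniformly in $\theta$ \cite[Lecture 8]{Lev}. So the Gaussian decay rate of $\langle f,\varphi_{j,p}\rangle$ is a continuous function of the direction of $p$, and the corresponding upper bound holds uniformly. We have shown that this rate is positive in every direction. Applying this to a basis of the range proves that $j$ is localized.
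\end{proof}

\begin{proposition}\label{prop:round}
For round beams satisfying \eqref{eq:SP} there is no relation \eqref{eq:rel}, in any dimension.
\end{proposition}

\begin{proof}
Let first $d=1$. By Lemma \ref{lem:step} all indices are localized, so a limit function satisfies $U\le P_1(Y)-c|Z|^2$. For $\Psi=P_1(Y)-c|X|^2/2$, the function $U-\Psi$ is negative on the unit sphere and non-negative at the origin. This contradicts Proposition \ref{prop:max}.

For $d>1$, fix the last $d-1$ coordinates of $x$ and $\xi$ and call them $p'$. A round beam is a tensor product. Hence $H_\ell(\cdot,p')$ is the one-dimensional function $H$ with parameters $\lambda_\ell,\tau_\ell$ for the operator $\lambda_\ell^{1-d}V_\ell^*K_\ell V_\ell$, where $V_\ell f=f\otimes\varphi_{\ell,p'}$. This operator is self-adjoint and of finite rank. Since \eqref{eq:SP} passes to subfamilies, the first part shows that $H_\ell(\cdot,p')=0$ for all $\ell$ and $p'$. Thus $K_\ell=0$, a contradiction.
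\end{proof}

\subsection{Non-blind problem}

We can now state the result for known wavelengths and probes.

\begin{theorem}\label{thm:main}
Consider the measurements \eqref{eq:model} with Gaussian probes and $d,L\ge1$.
\begin{itemize}
\item[(i)] If $r_{\ell m}<\lambda_m/\lambda_\ell$ for all $\ell<m$, they are injective on $L^2(\R^d)^L$.
\item[(ii)] If $r_{\ell m}>\lambda_m/\lambda_\ell$ for some $\ell<m$, there are Gaussians $g_\ell,g_m$ of norm one such that the objects $f_\ell=\cos\theta\cdot g_\ell$ and $f_m=\sin\theta\cdot g_m$ give the same data for all $\theta$, for any fixed choice of the other objects.
\item[(iii)] For the round beams \eqref{eq:round}, they are injective on $L^2(\R^d)^L$ if and only if \eqref{eq:SP} holds.
\end{itemize}
\end{theorem}

\begin{proof}
If $(f_\ell)$ and $(f'_\ell)$ give the same data, the kernels $K_\ell(u,v)=f_\ell(u)\overline{f_\ell(v)}-f'_\ell(u)\overline{f'_\ell(v)}$ satisfy $\sum_\ell H_\ell=0$. Apply Proposition \ref{prop:strict} or \ref{prop:round} to the non-zero terms. It follows that all $K_\ell$ vanish, so $f_\ell$ and $f'_\ell$ differ by a constant phase. This proves (i) and the sufficiency in (iii). The necessity in (iii) follows from (ii) and \eqref{eq:r}.

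For (ii), fact (c) provides symplectic coordinates in which
\[
Q_m-Q_\ell=\frac\pi2\sum_{k=1}^d(\mu_k\omega_k^2-\nu_ks_k^2),\qquad\mu_k=\lambda_mr_k-\lambda_\ell>0,\quad\nu_k=\lambda_\ell-\lambda_m/r_k>0.
\]
The symplectic map $M:(\omega_k,s_k)\mapsto(\sqrt{\nu_k/\mu_k}\,s_k,\,-\sqrt{\mu_k/\nu_k}\,\omega_k)$ changes the sign of this form. Therefore
\[
Q_\ell+Q_\ell\circ M=Q_m+Q_m\circ M.
\]
By fact (a), there are Gaussians $g_\ell,g_m$ of norm one whose ambiguity functions at the wavelengths $\lambda_\ell,\lambda_m$ are $\e^{-Q_\ell\circ M}$ and $\e^{-Q_m\circ M}$. By \eqref{eq:fourier}, they contribute the same summand to \eqref{eq:model}.
\end{proof}

\begin{remark}
The propositions hold for every finite rank. In the injective cases, the data therefore also determine the density operators when each wavelength carries a finite incoherent mixture of objects, as in \cite{TM}. Displacing or tilting a probe amounts to translating or modulating its object, so it has no effect on injectivity.
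\end{remark}

\subsection{Blind problem}

Now let $L$, $\lambda_\ell$ and $\tau_\ell$ be unknown. By Theorem \ref{thm:main}(ii), even a single wavelength cannot be identified if all objects in $L^2$ are admitted. A support condition removes the obstruction, because it splits any relation into groups which satisfy \eqref{eq:SP} with equality.

\begin{theorem}\label{thm:blind}
Let $(\lambda_\ell,\tau_\ell,f_\ell)_{\ell\le L}$ and $(\lambda'_\ell,\tau'_\ell,f'_\ell)_{\ell\le L'}$ be two families of increasing wavelengths, round beams and non-zero objects in $L^2(\R^d)$. Suppose that all objects vanish on a common half-space, which is the case if they have compact support. If the two measurements \eqref{eq:model} agree on a non-empty open set, then $L=L'$ and
\[
\lambda'_\ell=\lambda_\ell,\qquad\tau'_\ell=\tau_\ell,\qquad f'_\ell=\e^{\im\theta_\ell}f_\ell
\]
for all $\ell$, with real constants $\theta_\ell$. Condition \eqref{eq:SP} is not required.
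\end{theorem}

\begin{proof}
By analyticity the measurements agree everywhere. Subtract them and collect the terms with equal pairs $(\lambda,\tau)$. This gives $\sum_kH_k=0$ with distinct pairs $(\lambda_k,\tau_k)$, and it suffices to show that all $K_k$ vanish. After a rigid motion the objects vanish for $y_1<0$. The restriction to one variable in the proof of Proposition \ref{prop:round} preserves this property, so we may assume $d=1$.

For each $s$, the function $A_k(\cdot,s)$ is then the Fourier transform of an integrable function supported in $[0,\infty)$. It is thus bounded and holomorphic in the lower half-plane, and continuous up to the boundary. Write $Q_k=\alpha_k\omega^2+\beta_k\omega s+\gamma_ks^2$, and let $S$ be the set of indices for which $(\alpha_k,\beta_k)$ is lexicographically smallest. We have $\sum_kA_k\e^{-Q_k}=0$ by \eqref{eq:fourier}. For fixed $s\ne0$ it follows that
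\[
\sum_{k\in S}A_k(\omega,s)\,\e^{-\gamma_ks^2}=O(\e^{-c|\omega|})\qquad\text{as }\omega s\to+\infty.
\]
A non-zero bounded holomorphic function $F$ in a half-plane satisfies $\int_\R\frac{\log|F(\omega)|}{1+\omega^2}\dx\omega>-\infty$. Hence the left-hand side vanishes identically, and $\sum_{k\in S}H_k=0$.

The forms $Q_k$, $k\in S$, are distinct and differ by multiples of $s^2$. Their determinants are $(\pi\lambda_k/2)^2$. So the wavelengths in $S$ are distinct, and the forms increase with them as in \eqref{eq:chain}. Proposition \ref{prop:round} gives $K_k=0$ for $k\in S$. We remove these indices and repeat the argument.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Some families of probes}

We begin with a window which does not depend on the wavelength.

\begin{corollary}\label{cor:common}
Let $L\ge2$ and $w_\ell(y)=\mathrm{const}\cdot\e^{-\pi\sigma|y|^2}$ for all $\ell$, with $\re\sigma>0$. The measurements are injective on $L^2(\R^d)^L$ if and only if $\sigma$ is real.
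\end{corollary}

\begin{proof}
Here $\tau_\ell=\sigma\lambda_\ell$, and \eqref{eq:SP} becomes $|\sigma|(\lambda_m+\lambda_\ell)\le|\sigma\lambda_m+\overline\sigma\lambda_\ell|$. This holds exactly for real $\sigma$.
\end{proof}

The real case is the continuous, untruncated version of the numerical set-up in \cite{FM}. Two further families are covered by \eqref{eq:r}, again for $L\geq2$. If the wavefronts are flat and the width is proportional to $\lambda^\theta$, then $\tau_\ell=\sigma\lambda_\ell^{1-2\theta}$ with $\sigma>0$, and injectivity holds exactly for $0\le\theta\le1$. The endpoints are the beams of constant width and of constant divergence. If the beams have a common Rayleigh length $z_R$ and defocus $z_\ell$, then $1/\tau_\ell=z_R+\im z_\ell$, and injectivity holds exactly when
\[
|z_m-z_\ell|\le z_R\,\frac{\lambda_m-\lambda_\ell}{\sqrt{\lambda_\ell\lambda_m}}\qquad\text{for all }\ell<m.
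\]

For an explicit ambiguity take $\lambda_1=1$, $\lambda_2=2$ and the normalized multiples of
\[
w_1=\e^{-\pi|y|^2},\qquad f_1=\e^{-14\pi|y|^2},\qquad w_2=\e^{-2\pi|y|^2},\qquad f_2=\e^{-7\pi|y|^2/4}.
\]
Both summands of \eqref{eq:model} then equal the probability density proportional to $\e^{-2\pi(14|x|^2+|\xi|^2)/15}$.

\subsection{Infinitely many spectral lines}

The choice $\tau_\ell=1$ satisfies \eqref{eq:SP} strictly for every spectrum. Nevertheless, countably many lines in an arbitrarily narrow band can imitate a different line exactly. The construction uses a first-crossing identity for Poisson processes, of the kind studied in \cite{PL}.

\begin{proposition}
Let $\lambda_*>\lambda_0>\lambda_1>\cdots$ have a positive limit, and let all beams be round with $\tau=1$. There are objects $f_n$ at the wavelengths $\lambda_n$ whose summed intensity equals the intensity of the object $\e^{-\pi|y|^2/\lambda_*}$ at the single wavelength $\lambda_*$.
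\end{proposition}

\begin{proof}
Put $\rho_k=\pi(x_k^2+\xi_k^2)$ and $|\rho|=\sum_k\rho_k$. At wavelength $\lambda$, the Hermite function of multi-index $\alpha$ with ground state $\e^{-\pi|y|^2/\lambda}$ has intensity $\mathrm{const}\cdot\rho^\alpha\e^{-|\rho|/\lambda}$ \cite[Chapter 1]{Fol}. Enumerate $\N_0^d$ as $\alpha_0,\alpha_1,\dots$ by non-decreasing total degree, and set $t_n=1/\lambda_n-1/\lambda_*$.

Let $N(t)$ be a vector of independent Poisson processes with rates $\rho_k$, and let $\iota(t)$ be the index of $N(t)$ in the enumeration. Then $\iota$ is non-decreasing. Since $(t_n)$ is increasing and bounded, $n_0=\min\{n:\iota(t_n)\le n\}$ is almost surely finite, and $N(t_n)=\alpha_n$ on the event $n_0=n$. Conditionally on $N(t_n)=\alpha_n$, the law of the process on $[0,t_n]$ does not depend on the rates. Hence $\mathbb P(n_0=n)=c_n\rho^{\alpha_n}\e^{-t_n|\rho|}$ with $c_n\ge0$ independent of $\rho$. These probabilities sum to one, so
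\[
\e^{-|\rho|/\lambda_*}=\sum_{n=0}^\infty c_n\,\rho^{\alpha_n}\,\e^{-|\rho|/\lambda_n}.
\]
We take for $f_n$ the appropriate multiple of the Hermite function of index $\alpha_n$.
\end{proof}

\section{Conclusion and Discussion}

For round Gaussian beams, injectivity of polychromatic ptychography is decided by the pairwise condition \eqref{eq:SP}. Thus, if no Gaussian object of one colour can imitate a Gaussian object of another, there is no ambiguity among any square integrable objects of finitely many colours. For compactly supported objects, uniqueness holds for all round Gaussian beams and extends to the beam parameters and the wavelengths.

Some questions remain. For astigmatic beams, Theorem \ref{thm:main} does not cover the case in which \eqref{eq:cond} holds with at least one equality. In Theorem \ref{thm:blind} the unknown probes are assumed to be Gaussian, whereas the algorithm of \cite{FM} admits arbitrary windows. Finally, our results concern exact continuous data and give no error bounds. They do show one limitation. If \eqref{eq:SP} fails, truncating the Gaussians of Theorem \ref{thm:main}(ii) to a ball of radius $R$ gives objects of different colours whose data differ by $O(\e^{-cR^2})$ in $L^1$. It would be useful to know how the conditioning depends on the margin in \eqref{eq:SP} when the condition holds.

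\end{document}
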